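\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb}
\smartqed
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An algorithm for fractional Hadamard transforms of many orders
and for subset convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fractional Hadamard transforms of many orders}
\institute{}
\maketitle

\begin{abstract}
We give an algorithm that evaluates the separable discrete fractional
Hadamard transform of one vector of length $N=2^n$ at $M\le n$ arbitrary
orders. Treating the orders one by one with an optimal transform takes
$O(MN\sqrt n)$ operations, whereas our algorithm takes
$O(N\sqrt{Mn}\,n^\eps)$ for every fixed $\eps>0$. The method also computes
subset convolution with $O(n^{1+\eps}2^n)$ operations, in place of the
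classical $O(n^22^n)$, over every commutative ring in which $n!$ is
invertible. For the sequency-ordered transform, $M$ orders equally spaced
over a period take $\Theta(N(M+\sqrt n))$ operations if $M$ is a power of
two and $2\le M\le N$. All counts assume exact arithmetic, with constants
and wiring prepared in advance.
\end{abstract}

\section{Introduction}
\label{intro}
The fractional powers of a discrete transform form a family that joins the
identity to the transform itself. Such families have been defined for the
Fourier matrix \cite{can} and for the Hadamard matrix \cite{pei},
\cite{tao}, among others. The order best suited to a signal is seldom known
beforehand, so the same vector often has to be transformed at many orders.
Cariow and Majorkowska-Mech \cite{cm} computed the discrete fractional
Hadamard transform (DFRHT) of length $N=2^n$ by expanding its eigenvector
matrix as a polynomial $\sum_k b^k\mb A_N^{(k)}$. Their most expensive step
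forms the $n+1$ products $\mb A_N^{(k)}\mb x$ with $Nn(n-1)/2$ additions.
These products determine the result for all values of $b$ at once. A
computation of the same kind, the ranked zeta transform, causes the factor
$n^2$ in the $O(n^22^n)$ subset convolution algorithm of Bj\"orklund,
Husfeldt, Kaski and Koivisto \cite{bhkk}.

The cost of a single Hadamard transform was settled in 2026. After a first
power saving \cite{oa}, OpenAI proved that $\Omega(N\sqrt n)$ operations
are necessary, and Alman proved that $O(N\sqrt n)$ suffice (see
\cite[Sect.~14.3]{ye}). Used as a subroutine, this algorithm gives $M$
orders in $O(MN\sqrt n)$ operations. In characteristic zero it gives all
the products $\mb A_N^{(k)}\mb x$, and subset convolution, in
$O(Nn^{3/2})$ operations. These are the best earlier bounds known to us.
If the $M$ transforms act on different vectors, the factor $M$ cannot in
general be avoided \cite[Theorem~5.4]{tomar}.

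In this paper we show that for one vector it can. For the separable DFRHT,
and more generally for the radial transforms of Sect.~\ref{background}, any
$M\le n$ transforms take $O(N\sqrt{Mn}\,n^\eps)$ operations together
(Theorem~\ref{th:radial}). All the products $\mb A_N^{(k)}\mb x$ take
$O(Nn^{1+\eps})$ operations, which is optimal up to $n^\eps$. The same
upper bound holds for subset convolution whenever $n!$ is invertible
(Theorem~\ref{th:subset}). We also determine, up to a constant factor, the
complexity of the sequency-ordered DFRHT of \cite{cm}, at one order and at
$2^\mu\le N$ orders equally spaced over a period
(Theorem~\ref{th:sequency}).

Our first tool is a fast sum of operators that act on disjoint groups of
index bits. Its principle is not ours. It plays orthogonality over
$\mathbb F_2$ against low rank over $\mathbb Q$. This contrast goes back to
\cite{fw}, \cite{alon} and was brought to fast transforms in \cite{oa}.
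Alman's construction applies sparse matrices, including the adjacency
matrix of the cube, at polylogarithmic cost per entry, and it also uses a
double commutator (see \cite[Lemma~15.2]{ye}). That statement concerns very
large batches of vectors, so we prove from scratch the version for a
single vector that we need.

\section{Mathematical background}
\label{background}
Throughout, $n\ge2$, and $\eps>0$ is arbitrary but fixed. Vectors of length
$N=2^n$ are indexed by words $s\in\{0,1\}^n$, or by subsets of
$\{1,\ldots,n\}$. The weight $|s|$ is the number of ones in $s$. For a
$2\times2$ matrix $\mb E$ we write
$\mb E_{[i]}=\mb I_{2^{i-1}}\otimes\mb E\otimes\mb I_{2^{n-i}}$ for its
action on bit $i$. Let
\begin{displaymath}
\mb H_2=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad
\mb X=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
\mb Y=\begin{bmatrix}0&-1\\1&0\end{bmatrix},
\end{displaymath}
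and $\mb H_N=\mb H_2^{\otimes n}$. With $b=\sqrt2-1$, the columns of
$\mb I+b\mb Y$ are eigenvectors of $\mb H_2$ for the eigenvalues $1$ and
$-1$. The eigenvector matrix of \cite{cm} and its expansion are
\begin{equation}
\overline{\mb V}_N=(\mb I+b\mb Y)^{\otimes n}=\sum_{k=0}^n b^k\mb A_N^{(k)},
\qquad \mb A_N^{(k)}=\sum_{|S|=k}\ \prod_{i\in S}\mb Y_{[i]}.
\label{eq:A}
\end{equation}

A fractional power of $\mb H_N$ requires a choice of exponents for the
eigenvalues. Put $w=e^{-\iu\pi a}$, where the real number $a$ is the order.
The \emph{separable} DFRHT is
\begin{equation}
(\mb H_2^a)^{\otimes n}=
\overline{\mb V}_N\diag\big(w^{|s|}\big)\overline{\mb V}_N^{-1}.
\label{eq:sep}
\end{equation}
The \emph{sequency-ordered} DFRHT of \cite{pei}, \cite{cm} is
\begin{equation}
\mb H_N^a=\overline{\mb V}_N\diag\big(w^{\kappa(s)}\big)
\overline{\mb V}_N^{-1},\qquad
\kappa(s)=\sum_{i=1}^n2^{i-1}(s_i\oplus\cdots\oplus s_n).
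\label{eq:seq}
\end{equation}
Here $\kappa(s)$ is the number of sign changes in column $s$; the formula
is the closed form of the ordering recursion in \cite{cm}. Both families
are unitary, are additive in $a$, have period $2$, and equal $\mb H_N$ at
$a=1$.

Let $\mb Z$ be an invertible complex $2\times2$ matrix without zero
entries, and let $\mb Z_N=\mb Z^{\otimes n}$. A \emph{radial transform with
basis} $\mb Z$ is a matrix
\begin{equation}
\mb R_\phi=\mb Z_N\diag\big(\phi(|s|)\big)\mb Z_N^{-1},\qquad
\phi:\{0,\ldots,n\}\to\mathbb C.
\label{eq:radial}
\end{equation}

\begin{example}\label{ex:radial}
The transforms (\ref{eq:sep}) are radial with basis $\mb I+b\mb Y$. The
matrices $\mb A_N^{(k)}$ are radial with the basis formed by the
eigenvectors $[1,\mp\iu]^T$ of $\mb Y$. Every matrix whose entries depend
only on the Hamming distance between row and column is radial with basis
$\mb H_2$. The transforms (\ref{eq:seq}) are in general not radial.
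\end{example}

An algorithm for a linear map is a fixed sequence of \emph{operations}
$\alpha u+\beta v$, where $u,v$ are available values and $\alpha,\beta$ are
constants. Copying and permuting values is free. By \emph{cost} we mean the
number of operations divided by the length of the input. An algorithm
acting on some of the bits keeps its cost when it is repeated for every
value of the other bits. We use four published results.
\begin{enumerate}
\item[(F1)] $\mb H_N$ can be applied at cost $O(\sqrt n)$ (Alman; see
\cite[Theorem~14.1]{ye}).
\item[(F2)] Every algorithm for $\mb H_N$ with complex constants has cost
$\Omega(\sqrt n)$ (OpenAI; see \cite[Theorem~5.4]{tomar}).
\item[(F3)] For every $\eps>0$ there is an integer $k$ such that an
$r\times r$ matrix and an $r\times r^k$ matrix can be multiplied by a
bilinear algorithm with $O(r^{k+1+\eps})$ operations \cite{lr}.
\item[(F4)] Two polynomials of degree at most $n$ over any ring can be
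multiplied with $O(n^{1+\eps})$ ring operations \cite{ck}.
\end{enumerate}

A \emph{dyadic convolution} on $r$ bits is a linear combination of the
translations $x\mapsto x+v$ of $\mathbb F_2^r$. The unnormalized Hadamard
matrix diagonalizes it. Its cost is therefore at most $2\tau(r)+1$, where
$\tau(r)\ge1$ bounds the cost of that matrix on at most $r$ bits. The usual
butterflies give $\tau(r)=r$, and (F1) gives $\tau(r)=O(\sqrt r)$.

Choose $c$ with $c^2=Z_{01}Z_{10}/(Z_{00}Z_{11})$. Dividing the
off-diagonal entries of $\mb Z$ by $c$ leaves a matrix of rank one, so
\begin{equation}
\mb Z=\mb D(\mb I+c\mb X)\mb D'
\label{eq:scale}
\end{equation}
with $\mb D,\mb D'$ diagonal. Thus $\mb Z_N$ is a dyadic convolution
between two diagonal matrices, and it costs $O(\sqrt n)$. So does
$\mb Z_N^{-1}$, because $\mb Z^{-1}$ has no zero entries either.

\section{Exploiting the structure of the matrix $\mathbf{A}_N^{(1)}$}
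\label{structure}
The matrix $\mb A_N^{(1)}$ is a signed version of the adjacency matrix
$\mb K=\sum_i\mb X_{[i]}$ of the cube. We first show that both cost much
less than the $n-1$ additions per entry suggested by their definitions. We
then treat vectors that vanish near the middle weight $n/2$. The starting
point is the set system of Frankl and Wilson \cite{fw}.

\begin{lemma}\label{lem:fw}
There are an integer $L=n^{o(1)}$, vectors
$u_1,\ldots,u_n\in\mathbb F_2^L$, and numbers $\alpha_{ie}\in\{0,1\}$,
$\beta_{ie}\in\mathbb Z[1/n!]$ $(i\le n,\ e\le L)$ with the following
property. If $p_{ij}=\sum_e\alpha_{ie}\beta_{je}$, then $u_i^Tu_i=1$ and
$p_{ii}=1$, while
\begin{equation}
u_i^Tu_j=0\quad\mbox{or}\quad p_{ij}=0\qquad\mbox{whenever }i\ne j.
\label{eq:fw}
\end{equation}
\end{lemma}
\begin{proof}
Let $q\ge2$ be the least power of two with $q^{q^2-1}\ge n$, and put
$L=q^{3q}$. Minimality gives $q\le n$ and $q^2\log q=O(\log n)$. Since $q$
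tends to infinity with $n$, we get $\log L=o(\log n)$.

A set of $q^3$ elements has at least $q^{q^2-1}$ subsets of size $q^2-1$.
Choose distinct ones $S_1,\ldots,S_n$. The same set has at most $L$ subsets
$T$ of size less than $q$. We use these $T$ as coordinates and pad with
zeros.

Let $u_i$ have a one at $T$ exactly when $T\subseteq S_i$ and $|T|=q-1$.
Then $u_i^Tu_j=\binom{|S_i\cap S_j|}{q-1}\bmod 2$. By Lucas' theorem this is
$1$ exactly when $|S_i\cap S_j|\equiv-1\pmod q$. Next write
\begin{displaymath}
p(x)=\prod_{r=1}^{q-1}\frac{x+1-rq}{q^2-rq}=\sum_{d=0}^{q-1}c_d\binom xd .
\end{displaymath}
The $c_d$ are finite differences of values of $p$ at integers, so they lie
in $\mathbb Z[1/n!]$. Let $\alpha_{iT}$ be $1$ if $T\subseteq S_i$ and $0$
otherwise, and let $\beta_{iT}=c_{|T|}\alpha_{iT}$. Then
$p_{ij}=p(|S_i\cap S_j|)$. We have $p(q^2-1)=1$, and $p$ vanishes at every
smaller nonnegative integer congruent to $-1$ modulo $q$. \qed
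\end{proof}

\begin{example}
For $q=2$ the sets are triples, $u_i$ is the indicator vector of $S_i$, and
$p_{ij}=(|S_i\cap S_j|-1)/2$. Distinct triples that meet in $0$ or $2$
points have $u_i^Tu_j=0$, and those that meet in one point have $p_{ij}=0$.
This is the pair used in \cite{oa}.
\end{example}

Let $\sigma(g)$ be the least cost that suffices, with constants in
$\mathbb Z[1/n!]$, for the adjacency matrix of every cube of dimension at
most $g$. In particular $\sigma(0)=0$.

\begin{lemma}\label{lem:blocks}
Let $g\le n$ disjoint blocks of $m$ index bits be given, and let
$\mb\Phi_i$ be a dyadic convolution on block $i$. Then
$\mb\Phi_1+\cdots+\mb\Phi_g$ can be applied at cost
$O\big(L^2(\sigma(g)+\tau(Lm))\big)$.
\end{lemma}
\begin{proof}
Apply the last $\min(g,L)$ convolutions one by one, at cost $O(L\tau(m))$.
If $g\le L$ we are done. Otherwise regard the last $L$ blocks of the index
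as the columns of a matrix $z\in\mathbb F_2^{m\times L}$. Call the other
blocks $x_i\in\mathbb F_2^m$. From now on $i$ and $j$ run from $1$ to
$g-L$. Consider the following permutations of the indices, all of them
involutions:
\begin{align*}
\mb X_i^v&:\ x_i\mapsto x_i+v, &
\mb T_i^v&:\ z\mapsto z+vu_i^T,\\
\mb P_i&:\ x_i\mapsto x_i+zu_i, &
\mb Q&:\ z\mapsto z+\textstyle\sum_i x_iu_i^T .
\end{align*}
The $\mb P_i$ commute with each other. Following an index through the three
factors gives
\begin{equation}
\mb P_i\mb T_j^v\mb P_i=\mb X_i^{(u_j^Tu_i)v}\,\mb T_j^v,\qquad
\mb Q\mb X_j^v\mb Q=\mb X_j^v\mb T_j^v .
\label{eq:conj}
\end{equation}
Write $\mb\Phi_j=\sum_v c_j(v)\mb X_j^v$ and put
$\mb B_j=\sum_v c_j(v)\mb T_j^v$. By (\ref{eq:conj}),
$\mb P_j\mb B_j\mb P_j=\mb Q\mb\Phi_j\mb Q$, and $\mb P_i$ commutes with
$\mb B_j$ if $u_i^Tu_j=0$.

Let $[\mb E,\mb F]=\mb E\mb F-\mb F\mb E$. For $i\ne j$, property
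(\ref{eq:fw}) shows that $p_{ij}\mb P_i$ commutes with both $\mb B_j$ and
$\mb P_j$. Hence
\begin{displaymath}
\Big[\sum_ip_{ij}\mb P_i,\Big[\sum_ip_{ij}\mb P_i,\mb B_j\Big]\Big]
=[\mb P_j,[\mb P_j,\mb B_j]]=2\mb B_j-2\mb Q\mb\Phi_j\mb Q .
\end{displaymath}
Substitute $p_{ij}=\sum_e\alpha_{ie}\beta_{je}$ and sum over $j$. With
$\mb S_e=\sum_i\alpha_{ie}\mb P_i$ and
$\mb C_{ef}=\sum_j\beta_{je}\beta_{jf}\mb B_j$ we obtain
\begin{equation}
\sum_j\mb\Phi_j=\mb Q\Big(\sum_j\mb B_j-
\frac12\sum_{e,f=1}^L[\mb S_e,[\mb S_f,\mb C_{ef}]]\Big)\mb Q .
\label{eq:main}
\end{equation}

The matrices $\mb C_{ef}$ and $\sum_j\mb B_j$ are dyadic convolutions on
the $Lm$ bits of $z$, so each costs $O(\tau(Lm))$. The matrix $\mb S_e$
leaves $z$ unchanged. For fixed $z$ it is the sum of the translations
$\mb X_i^{zu_i}$ with $\alpha_{ie}=1$. Those with $zu_i=0$ contribute a
multiple of the identity. The others move different blocks, so their
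translation vectors are linearly independent. On each coset of the span of
these vectors, their sum is the adjacency matrix of a cube of dimension at
most $g$. Thus $\mb S_e$ costs at most $\sigma(g)+1$. Each of the $L^2$
double commutators consists of four products of three factors, and the
bound follows. \qed
\end{proof}

Let $\mb W=\diag(|s|)$, and define $\mb U$ by
$(\mb Uf)(S)=\sum_{i\in S}f(S\setminus\{i\})$. Then
\begin{equation}
\mb K=\mb U+\mb U^T,\qquad
\mb A_N^{(1)}=\mb U-\mb U^T=\mb W\mb K-\mb K\mb W .
\label{eq:U}
\end{equation}

\begin{lemma}\label{lem:cube}
The matrices $\mb K$, $\mb A_N^{(1)}$, $\mb U$ and $\mb U^T$ can be applied
at cost $O(n^\eps)$ with constants in $\mathbb Z[1/n!]$. With complex
constants the same holds for $\sum_i\mb E_{[i]}$, for every $2\times2$
matrix $\mb E$.
\end{lemma}
\begin{proof}
Divide the bits of a cube of dimension at most $g\le n$ into blocks of $m$
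bits, and treat the fewer than $m$ remaining bits directly. Apply
Lemma~\ref{lem:blocks} to the adjacency matrices of the blocks, using the
usual butterflies. All constants lie in $\mathbb Z[1/n!]$, and for an
absolute constant $C\ge1$
\begin{displaymath}
\sigma(g)\le CL^2\big(\sigma(\lfloor g/m\rfloor)+Lm\big).
\end{displaymath}
Fix an integer $d>1/\eps$ and take $m=\lfloor n^{1/d}\rfloor+1$. After $d$
steps the dimension is zero, so
$\sigma(n)\le d(CL^2)^dLm=n^{1/d+o(1)}=O(n^\eps)$. The other three matrices
follow from (\ref{eq:U}). Finally, $\sum_i\mb E_{[i]}$ is
$E_{10}\mb U+E_{01}\mb U^T$ plus a diagonal matrix. \qed
\end{proof}

The next lemma is the step that allows an intermediate number of orders. A
word whose weight is far from $n/2$ must be unbalanced on some short block.
Almost the whole transform can then be carried out on very short arrays.

\begin{lemma}\label{lem:outer}
Let $\mb Z$ be as in (\ref{eq:radial}) and let $1\le t\le n$. On vectors
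supported on the words with $\big||s|-n/2\big|\ge t$, the matrix $\mb Z_N$
can be applied at cost $O(n^{1+\eps}/t)$.
\end{lemma}
\begin{proof}
Diagonal matrices preserve supports, so by (\ref{eq:scale}) we may assume
$\mb Z=\mb I+c\mb X$. Put $m=\lceil(n/t)^2\ln n\rceil$. If $m>n$, then
$\sqrt n<(n/t)\sqrt{\ln n}$, and the full transform is fast enough.
Otherwise divide the bits as evenly as possible into $g=\lfloor n/m\rfloor$
blocks. Their sizes $m_i$ lie between $m$ and $2m$ and take at most two
values. Let $\mb\Phi_i$ be the product of the $\mb Z_{[l]}$ over the bits
$l$ of block $i$. It is a dyadic convolution on that block, and
$\mb Z_N=\prod_i\mb\Phi_i$.

Let $\Omega_i$ consist of the words whose weight in block $i$ differs from
$m_i/2$ by at least $m_it/n$. By Hoeffding's inequality,
\begin{displaymath}
|\Omega_i|\le2Ne^{-2m_it^2/n^2}\le2N/n^2 .
\end{displaymath}
A word outside all the $\Omega_i$ has $\big||s|-n/2\big|<t$. So we can
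distribute the entries of the input as $\mb x=\sum_i\mb x_i$, with
$\mb x_i$ supported on $\Omega_i$. Put
$\mb y_i=\big(\prod_{j\ne i}\mb\Phi_j\big)\mb x_i$. Then
\begin{equation}
\mb Z_N\mb x=\sum_i\mb\Phi_i\mb y_i=
\Big(\sum_j\mb\Phi_j\Big)\Big(\sum_i\mb y_i\Big)-
\sum_i\sum_{j\ne i}\mb\Phi_j\mb y_i .
\label{eq:outer}
\end{equation}
Membership in $\Omega_i$ depends only on block $i$, which $\mb\Phi_j$ does
not touch for $j\ne i$. Therefore $\mb y_i$ and
$\sum_{j\ne i}\mb\Phi_j\mb y_i$ can be computed inside $\Omega_i$, one bit
at a time, with $O(n|\Omega_i|)$ operations. For all $i$ together,
including the sums over $i$, this is $O(N)$.

There remains one product by $\sum_j\mb\Phi_j$. We use
Lemma~\ref{lem:blocks} once for each block size. By Lemma~\ref{lem:cube}
with $\eps/2$ and by (F1), the cost is
$O\big(L^2(n^{\eps/2}+\sqrt{Lm}\,)\big)=O(n^{1+\eps}/t)$. \qed
\end{proof}

\begin{example}
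Take $\mb Z=\mb H_2$ and $t=n/100$, with $n\ge100$. A complex multilinear
polynomial of degree at most $0.49n$ can be evaluated at all points of
$\{1,-1\}^n$ at cost $O(n^\eps)$. Without a bound on the degree the cost is
$\Omega(\sqrt n)$, by (F2).
\end{example}

\section{The new algorithms}
\label{algorithms}
\paragraph{Radial transforms.}
Let $\phi_1,\ldots,\phi_M$ be given, with $M\le n$. Put
$t=\lceil\sqrt{Mn}\,\rceil$, so that $M\le t\le n$. Call a weight $k$
\emph{central} if $|k-n/2|<t$. The number $r$ of central weights is at most
$2t$. By interpolation there are constants $\gamma_{lj}$ such that
$\phi_l(k)=\sum_{j<r}\gamma_{lj}k^j$ for all central $k$. Put
\begin{equation}
\mb G=\mb Z_N\mb W\mb Z_N^{-1}=\sum_i\mb E_{[i]},\qquad
\mb E=\mb Z\diag(0,1)\mb Z^{-1}.
\label{eq:G}
\end{equation}
We compute $\mb Z_N^{-1}\mb x$ and split it as $\mb v'+\mb v''$, where
$\mb v'$ keeps the entries of central weight. We then compute
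$\mb x'=\mb Z_N\mb v'$. Since $\mb G^j\mb x'=\mb Z_N\mb W^j\mb v'$,
\begin{equation}
\mb R_{\phi_l}\mb x=\sum_{j=0}^{r-1}\gamma_{lj}\mb G^j\mb x'
+\mb Z_N\diag\big(\phi_l(|s|)\big)\mb v'',\qquad l=1,\ldots,M.
\label{eq:alg}
\end{equation}
The vectors $\mb G^j\mb x'$ are computed once and shared by all $l$. The
last term is computed separately for each $l$ by Lemma~\ref{lem:outer}.

\paragraph{The products $\mb A_N^{(k)}\mb x$.}
When all $n+1$ products are wanted, no splitting is needed. Since
$\mb Y^2=-\mb I$, definition (\ref{eq:A}) gives a signed form of the
classical Krawtchouk recurrence:
\begin{equation}
(k+1)\mb A_N^{(k+1)}=\mb A_N^{(1)}\mb A_N^{(k)}+(n-k+1)\mb A_N^{(k-1)},
\qquad 1\le k<n.
\label{eq:rec}
\end{equation}
Indeed, in $\mb A_N^{(1)}\mb A_N^{(k)}$ every set of size $k+1$ arises
$k+1$ times, and every set of size $k-1$ arises $n-k+1$ times with a minus
sign.

\begin{example}
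For $N=8$ put $\mb y_k=\mb A_8^{(k)}\mb x$. Then $\mb y_0=\mb x$ and
\begin{displaymath}
\mb y_1=\mb A_8^{(1)}\mb y_0,\qquad
\mb y_2=\tfrac12\big(\mb A_8^{(1)}\mb y_1+3\mb y_0\big),\qquad
\mb y_3=\tfrac13\big(\mb A_8^{(1)}\mb y_2+2\mb y_1\big).
\end{displaymath}
\end{example}

\paragraph{Subset convolution.}
Let $f$ and $g$ take values in a commutative ring in which $n!$ is
invertible. We want
$(f*g)(S)=\sum_{T\subseteq S}f(T)g(S\setminus T)$ for all $S$. Following
\cite{bhkk}, introduce polynomials in a variable $y$:
\begin{displaymath}
\hat f(X)=\sum_{T\subseteq X}f(T)y^{|T|},\qquad
\hat f(X)\hat g(X)=\sum_jc_j(X)y^j .
\end{displaymath}
Inclusion--exclusion gives
\begin{displaymath}
\sum_{X\subseteq S}(-1)^{|S\setminus X|}\hat f(X)\hat g(X)
=\sum_{T\cup T'=S}f(T)g(T')y^{|T|+|T'|},
\end{displaymath}
and the coefficient of $y^{|S|}$ on the right is $(f*g)(S)$.

Both linear stages can be expressed through $\mb U$ alone. A set of $k$
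elements can be removed from $X$ in $k!$ orders, so $(\mb U^kf)(X)/k!$ is
the sum of $f(T)$ over the subsets $T\subseteq X$ with $|X\setminus T|=k$.
Putting $h_k(X)=c_{|X|+k}(X)$, we obtain
\begin{equation}
\hat f(X)=\sum_{k=0}^{|X|}\frac{(\mb U^kf)(X)}{k!}\,y^{|X|-k},\qquad
f*g=\sum_{k=0}^n\frac{(-1)^k}{k!}\,\mb U^kh_k .
\label{eq:subset}
\end{equation}
The last sum is evaluated by Horner's rule.

\paragraph{The sequency-ordered DFRHT.}
Let $\mb F_i=(\mb H_2)_{[i]}\cdots(\mb H_2)_{[n]}$. These are commuting
involutions, and $\mb F_1=\mb H_N$. Column $s$ of $\overline{\mb V}_N$ is
an eigenvector of $\mb F_i$ with eigenvalue $(-1)^{s_i+\cdots+s_n}$. Hence
(\ref{eq:seq}) can be rewritten as
\begin{equation}
\mb H_N^a=\prod_{i=1}^n(\xi_i\mb I+\eta_i\mb F_i),\qquad
\xi_i=\frac{1+w^{2^{i-1}}}2,\quad \eta_i=\frac{1-w^{2^{i-1}}}2 .
\label{eq:prod}
\end{equation}
Let $M=2^\mu$ with $1\le\mu\le n$, and suppose that the orders $a+2r/M$,
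$0\le r<M$, are wanted. We apply (\ref{eq:prod}) with the order $2r/M$ to
the vector $\mb H_N^a\mb x$. The factors with $i>\mu$ are then equal to
$\mb I$, and factor $i\le\mu$ depends only on $r$ modulo $2^{\mu-i+1}$.
Start from $\mb u_{\mu+1}=\mb H_N^a\mb x$ and
$\mb v_{\mu+1}=\mb F_\mu\mb u_{\mu+1}$. For $i=\mu,\ldots,1$ and each
residue of $r$ modulo $2^{\mu-i+1}$ compute
\begin{equation}
\mb u_i=\xi_i\mb u_{i+1}+\eta_i\mb v_{i+1},\qquad
\mb v_i=(\mb H_2)_{[i-1]}\big(\xi_i\mb v_{i+1}+\eta_i\mb u_{i+1}\big),
\label{eq:tree}
\end{equation}
omitting $\mb v_1$. By induction $\mb v_i=\mb F_{i-1}\mb u_i$, so the $M$
vectors $\mb u_1$ are the required transforms.

\section{Discussion of computational complexity}
\label{complexity}
We now count the operations. The implied constants depend at most on
$\eps$.

\begin{theorem}\label{th:radial}
Any $M\le n$ radial transforms with a common basis can be applied to one
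complex vector with $O(N\sqrt{Mn}\,n^\eps)$ operations in total. In
particular this holds for the separable DFRHT at any $M\le n$ orders. For
$M>n$ the count is $O(NMn^\eps)$.
\end{theorem}
\begin{proof}
Consider (\ref{eq:alg}). The two full transforms that produce $\mb v''$ and
$\mb x'$ cost $O(\sqrt n)$. By (\ref{eq:G}) and Lemma~\ref{lem:cube}, the
vectors $\mb G^j\mb x'$ cost $O(tn^\eps)$.

Forming the $M$ sums over $j$ means multiplying the fixed matrix
$(\gamma_{lj})$ by an $r\times N$ matrix. Pad the fixed matrix to order
$2t$ and apply (F3) to groups of $(2t)^k$ columns. We have
$N\ge(2n)^k\ge(2t)^k$ for all but finitely many $n$, so the cost is
$O(t^{1+\eps})$.

By Lemma~\ref{lem:outer}, the $M$ remaining terms cost $O(Mn^{1+\eps}/t)$.
With $t=\lceil\sqrt{Mn}\,\rceil$, each of these four contributions is
$O(\sqrt{Mn}\,n^\eps)$. For $M>n$, divide the transforms into
$\lceil M/n\rceil$ groups. \qed
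\end{proof}

The next theorem does not depend on (F1)--(F3).

\begin{theorem}\label{th:subset}
Over every commutative ring in which $n!$ is invertible,
$O(n^{1+\eps}2^n)$ ring operations, with constants from $\mathbb Z[1/n!]$,
suffice to compute
\begin{enumerate}
\item[(a)] all the products $\mb A_N^{(0)}\mb x,\ldots,\mb A_N^{(n)}\mb x$;
\item[(b)] the subset convolution of two functions on the subsets of an
$n$-element set.
\end{enumerate}
Over $\mathbb C$, task (a) needs at least $N\lfloor(n-1)/2\rfloor$
operations.
\end{theorem}
\begin{proof}
One operation $\alpha u+\beta v$ takes three ring operations. Recurrence
(\ref{eq:rec}) uses $n$ products by $\mb A_N^{(1)}$ and $O(nN)$ other
operations. Formulas (\ref{eq:subset}) use $n$ products by $\mb U$ for each
of $\hat f$, $\hat g$ and the final sum, and $O(nN)$ other operations.
Between these stages come $N$ products of polynomials of degree at most
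$n$. Lemma~\ref{lem:cube} and (F4) give the upper bounds.

For $1\le k<n/2$, row $x$ of $\mb A_N^{(k)}$ is supported exactly on the
Hamming sphere of radius $k$ about $x$. This sphere determines $x$ by a
majority vote in each bit, and then it determines $k$. So these rows are
distinct, none of them is an input, and each needs an operation of its own.
\qed
\end{proof}

\begin{theorem}\label{th:sequency}
Let $M\le N$ be a power of two and let $a$ be real. If $M=1$, assume that
$a$ is not an even integer. Then the least number of operations that
computes $\mb H_N^{a+2r/M}\mb x$ for all $0\le r<M$ is
$\Theta(N(M+\sqrt n))$, uniformly in $a$ and $M$.
\end{theorem}
\begin{proof}
By (\ref{eq:seq}), (\ref{eq:scale}) and (F1), the matrices $\mb H_N^a$ and
$\mb F_\mu$ cost $O(\sqrt n)$. Step (\ref{eq:tree}) has cost $3$ and is
performed fewer than $2M$ times. This proves the upper bound.

For the lower bound, first take an order $a$ that is not an even integer.
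If $a$ is odd, then $\mb H_N^a=\mb H_N$. Otherwise $w^2\ne1$. Since $\mb Y$
anticommutes with $\mb H_2$, the signed permutation
$\mb J=\mb Y_{[1]}\mb Y_{[n]}$ commutes with $\mb F_1$ and anticommutes
with every other $\mb F_i$. Using (\ref{eq:prod}) and
$\xi_i^2-\eta_i^2=w^{2^{i-1}}$, we get
\begin{displaymath}
\mb H_N^a\,\mb J\,\mb H_N^a\,\mb J^{-1}=
w^{N-2}\Big(\frac{1+w^2}2\,\mb I+\frac{1-w^2}2\,\mb H_N\Big).
\end{displaymath}
Thus two products by $\mb H_N^a$ and $O(N)$ further operations yield
$\mb H_N$. In both cases (F2) shows that $\mb H_N^a$ costs
$\Omega(\sqrt n)$. For $M\ge2$ the orders include $a$ and $a+1$, and at
least one of these is not an even integer.

Finally, the $MN$ output rows are distinct. Suppose that row $x$ for the
parameter $w$ equals row $x'$ for the parameter $w'$. Multiplying by
$\overline{\mb V}_N$ gives
$\overline{\mb V}_N(x,s)w^{\kappa(s)}=
\overline{\mb V}_N(x',s)w'^{\kappa(s)}$ for all $s$. The entry
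$\overline{\mb V}_N(x,s)$ has modulus $b^{|x\oplus s|}$, so the choice
$s=x$ forces $x'=x$. The word with $\kappa(s)=1$ then forces $w'=w$. At
most $N$ of the rows are inputs, so at least $(M-1)N$ operations are
needed. \qed
\end{proof}

Table~\ref{tab:1} compares these counts with those of the classical
algorithms and with repeated use of the optimal single transform. The lower
bound in its first row is for the worst choice of transforms. It follows by
choosing either $\mb H_N$ or $\mb A_N^{(1)},\ldots,\mb A_N^{(M)}$.

\begin{table}[!h]
\caption{Order of the number of operations divided by $N$, over $\mathbb C$}
\label{tab:1}
\begin{tabular}{lcccc}
\hline\noalign{\smallskip}
task & classical & with (F1) & this paper & lower bound\\
\noalign{\smallskip}\hline\noalign{\smallskip}
$M\le n$ radial transforms & $Mn$ & $M\sqrt n$ & $\sqrt{Mn}\,n^\eps$ &
$M+\sqrt n$\\
all $\mb A_N^{(k)}\mb x$ & $n^2$ \cite{cm} & $n^{3/2}$ & $n^{1+\eps}$ & $n$\\
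subset convolution & $n^2$ \cite{bhkk} & $n^{3/2}$ & $n^{1+\eps}$ & --\\
orders of Theorem~\ref{th:sequency} & $Mn$ & $M\sqrt n$ & $M+\sqrt n$ &
$M+\sqrt n$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

\section{Summary}
Transforms of one vector at different orders can share most of their work.
Up to a factor $n^\eps$, any $M\le n$ orders of the separable DFRHT cost at
most $\sqrt M$ times as much as one Hadamard transform. At the end of this
range, the expansion of \cite{cm} and subset convolution need only
$O(n^{1+\eps})$ operations per entry, provided that $n!$ is invertible.

Theorem~\ref{th:radial} is optimal up to $n^\eps$ for $M=1$ and for $M=n$.
We have not proved a matching lower bound between these values, nor for
subset convolution. Rings of small characteristic, and arbitrary sets of
orders of the sequency-ordered transform, are not covered. The constants
are very large and the arithmetic is exact, so we make no claim about
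practical lengths or numerical stability.

\end{document}
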